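# Optimal signal reconstruction from a single determinantal sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a function can be recovered from its values at the $N$ nodes of the projection determinantal point process (DPP) attached to a kernel with eigenvalues $(\sigma_m)$. For smooth targets, Belhadji, Bardenet and Chainais bounded the mean square error of the least-squares approximation by $\mathcal O(\sum_{m>N}\sigma_m^2)$. That approximation cannot be computed from the samples, and the bound stops improving at smoothness $r=1/2$. On the same nodes, we give an explicit linear reconstruction that attains the optimal rate $\sigma_{N+1}^{1+2r}$ for all $r\ge0$ at once, provided that the spectrum is doubling and the intensity of the DPP grows everywhere with $N$. Without the growth condition, we determine the best rate that these nodes can guarantee. For $\sigma_m=m^{-\alpha}$ and $\beta=\alpha(1+2r)$, it is $N^{-\beta(\beta+1)/(\beta+2)}$. Finally, on the circle and on spheres, an unbiased reconstruction is instance optimal in dimension $M$ with a bounded constant from $\mathcal O(M)$ nodes. On the circle, the known constant $1+M$ becomes $1+M/(N-M+1)$.

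**Keywords:** determinantal point processes; reproducing kernel Hilbert spaces; superconvergence; Christoffel function; instance optimality property.

## 1 Introduction

Sampling theory asks how much of a signal is determined by its values on a discrete set. For band-limited signals, infinitely many regular samples determine everything (Shannon, 1949), and reproducing kernel Hilbert spaces (RKHSs) extend this principle to other signal classes (Yao, 1967). With a finite budget, one must choose both the nodes and a reconstruction rule so that the error decays as fast as possible.

Random nodes are a general way to make the first choice. Independent draws from the Christoffel density lead to near-best approximations after logarithmic oversampling (Cohen and Migliorati, 2017). Determinantal point processes (Macchi, 1975) add repulsion to that density. They have been applied to integration (Bardenet and Hardy, 2020; Belhadji et al., 2019), and to $L^2$ reconstruction by Belhadji, Bardenet and Chainais (2023), henceforth [BBC].

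The main theorem of [BBC] bounds the distance from a target to the span of the kernel translates at DPP nodes. It has three limitations. The closest element of that span is not a function of the samples. The bound involves a tail sum of the spectrum rather than a single eigenvalue. And the rate saturates as the target gets smoother. The computable approximations in [BBC] also have bounds that miss the optimal rate by a power of $N$ under polynomial spectral decay.

This work keeps the design and changes the reconstruction. We first show that a multilevel correction scheme, run on one DPP sample, removes all three limitations for doubling spectra, under a growth condition on the Christoffel function. The main tool is a dimension-free bound on products of operator-valued linear statistics of a DPP. We then drop the growth condition and find the exact minimax exponent over all kernels. Last, we improve the instance optimality constant on the circle and on spheres, for any spectrum.

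Section 2 fixes notation and reviews earlier results. Section 3 states our guarantees and then proves them. Sections 4 and 5 discuss open questions and conclude.

## 2 Sampling and reconstruction in RKHSs

### 2.1 Notations and assumptions

We keep the standing assumptions of [BBC]. The metric space $\mathcal X$ carries a finite Borel measure $\omega$ with full support. The positive definite kernel $k$ is continuous and bounded. Its integral operator $\Sigma$ has positive eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ and continuous eigenfunctions $(e_m)_{m\ge1}$, which form an orthonormal basis of the real space $L^2=L^2(\omega)$. Norms and inner products of functions on $\mathcal X$ are those of $L^2$. We write $[N]=\{1,\dots,N\}$, and $v\otimes w$ for the operator $u\mapsto\langle w,u\rangle v$.

Let $P_M$ be the orthogonal projector onto $\mathcal E_M=\operatorname{Span}(e_1,\dots,e_M)$, with $P_0=0$, and let $f_M=P_Mf$. Put
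$$\phi_M(x)=\sum_{m\le M}e_m(x)e_m\in\mathcal E_M,\qquad c_M(x)=\|\phi_M(x)\|^2=\sum_{m\le M}e_m(x)^2 .$$
Thus $c_M$ is the inverse Christoffel function, and $\int\phi_M\otimes\phi_M\,d\omega=P_M$.

Smoothness is measured by the balls $\mathcal B_r=\{\Sigma^{1/2+r}g:\|g\|\le1\}$, $r\ge0$. The unit ball of the RKHS is $\mathcal B_0$, and
$$\|f-f_M\|^2\le\sigma_{M+1}^{1+2r},\qquad f\in\mathcal B_r.\tag{1}$$

The next two assumptions are used only where stated.

**Assumption 1 (growth).** There are an integer $p\ge1$ and $\rho<1$ such that $c_M(x)\le\rho\,c_{2^pM}(x)$ for all $M\ge1$ and $x\in\mathcal X$.

**Assumption 2 (doubling spectrum).** There is $\kappa\ge1$ such that $\sigma_m\le\kappa\,\sigma_{2m}$ for all $m\ge1$.

Assumption 1 holds whenever $c_M(x)\asymp M$ uniformly in $x$ for large $M$. This covers the Fourier basis of a torus with any ordering of the frequencies, hence both isotropic and mixed smoothness. By the local Weyl law (Hörmander, 1968), it also covers Laplace eigenfunctions on closed manifolds, in their natural order. Assumption 1 allows very non-uniform $c_M$ as well. For the orthonormal polynomials of a doubling weight on $[-1,1]$, Mastroianni and Totik (2000) show that $1/c_M(x)$ is comparable to the mass of the interval with centre $x$ and radius $\sqrt{1-x^2}/M+1/M^2$. Assumption 1 then follows from the reverse doubling property of such weights.

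### 2.2 Determinantal sampling

For $S\subset\mathbb N^*$ with $|S|=N$, let $\Psi_S(\boldsymbol x)=(N!)^{-1/2}\det(e_m(x_i))_{i\in[N],m\in S}$, and let $\Psi=\Psi_{[N]}$. The functions $\Psi_S$ form an orthonormal basis of the antisymmetric functions in $L^2(\omega^{\otimes N})$.

The *projection DPP* is the law $\Psi^2\,d\omega^{\otimes N}$ of the ordered design $\boldsymbol x=(x_1,\dots,x_N)$. Expectations are under this law unless stated otherwise. For $n\le N$, the density of $(x_1,\dots,x_n)$ is
$$\frac{(N-n)!}{N!}\det K_n,\qquad K_n=\big(\langle\phi_N(x_i),\phi_N(x_l)\rangle\big)_{i,l\le n};\tag{2}$$
see Hough et al. (2006). In particular, the nodes have intensity $c_N\,d\omega$, and the samples of any $f\in L^2$ are almost surely well defined.

We denote by $I_nf$ the element of $\mathcal E_N$ of smallest norm that agrees with $f$ at $x_1,\dots,x_n$, with $I_0=0$. For $n=N$, this is the interpolant $I_Nf=\sum_if(x_i)\ell_i$, where $(\ell_i)$ is the Lagrange basis of $\mathcal E_N$.

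### 2.3 Existing results

Let $\Pi_{\boldsymbol x}$ be the $L^2$-orthogonal projector onto $\operatorname{Span}\{k(x_i,\cdot):i\in[N]\}$. The least-squares approximation is $\hat f_{\rm LS}=\Pi_{\boldsymbol x}f$. Theorem 1 of [BBC] states that, for $f$ in the RKHS,
$$\mathbb E\|f-\hat f_{\rm LS}\|^2\le2\min_{M\le N}\Big(\|f-f_M\|^2+\|\Sigma^{-1}f_M\|^2\sum_{m>N}\sigma_m^2\Big).\tag{3}$$
Its proof builds on Belhadji (2021). Computing $\hat f_{\rm LS}$ requires the values of $\Sigma f$ at the nodes. For the computable approximation $\hat f_{\rm tELS}=P_MI_Nf$, Proposition 3 of [BBC] gives
$$\mathbb E\|f-\hat f_{\rm tELS}\|^2\le\|f-f_M\|^2+M\|f-f_N\|^2\le(1+M)\|f-f_M\|^2.\tag{4}$$
A bound by a multiple of $\|f-f_M\|^2$ is called an instance optimality property.

The benchmark is the lower bound of Novak (1992); see also Krieg (2019, eq. (2)). Every randomized method $\hat f$ using $N$ evaluations satisfies
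$$\sup_{f\in\mathcal B_r}\mathbb E\|f-\hat f\|^2\ge\tfrac12\,\sigma_{2N}^{1+2r}.\tag{5}$$
Under Assumption 2, this order is known to be attainable with *other* designs. Krieg (2019) uses independent batches of nodes with sizes tuned to the smoothness. Dolbeault and Cohen (2022) use sparsification, and Dolbeault and Chkifa (2024) use a randomized barrier method. Krieg and Ullrich (2026) survey this literature. Among determinantal designs, Nouy and Michel (2023) obtain instance optimality from $\mathcal O(M\log M)$ nodes by adding independent points to a DPP. Our question is what the $N$ nodes of the projection DPP can achieve alone.

Table 1 compares the rates.

| Approximation | Computable from samples | Condition on $(e_m)$ | Mean square error on $\mathcal B_r$ | Reference |
|---|---|---|---|---|
| $\hat f_{\rm LS}$ | no | none | $N^{1/2-\alpha}$ if $r=0$; $N^{1-2\alpha}$ if $r\ge\frac12$ | [BBC], from (3) |
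| $\hat f_{\rm tELS}$ | yes | none | $N^{-\beta^2/(\beta+1)}$ | [BBC], from (4) |
| $\hat f_{\rm ML}$ | yes | Assumption 1 | $N^{-\beta}$, optimal | Theorem 1 |
| $\Pi_{\boldsymbol x}\hat f_{\rm ML}$ | yes | $c_M\asymp M$ | $N^{-\beta}$ if $r\le\frac12$ | Proposition 1 |
| $\hat f_{\rm PI}$ | yes | none | $N^{-\beta(\beta+1)/(\beta+2)}$, sharp | Theorems 2 and 3 |

*Table 1: Rates under the projection DPP when $\sigma_m\asymp m^{-\alpha}$, with $\alpha>1$ and $\beta=\alpha(1+2r)$.*

## 3 Theoretical guarantees

Sections 3.1 to 3.3 state the results, and Section 3.4 gathers the proofs. Quotients by $c_N$ are set to zero where $c_N$ vanishes.

### 3.1 Optimal rates for a multilevel approximation

For $M\le N$, estimate $P_Mu$ with the quadrature weights of Bardenet and Hardy (2020):
$$\hat P_Mu=\sum_{i\in[N]}\frac{u(x_i)}{c_N(x_i)}\,\phi_M(x_i).$$
Let $M_j=\lfloor N/2^j\rfloor$, and let $J$ be the first index with $M_J=0$. Define
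$$g_J=0,\qquad g_j=g_{j+1}+\hat P_{M_j}(f-g_{j+1})\quad(j=J-1,\dots,0),\qquad\hat f_{\rm ML}=g_0.\tag{6}$$
This rule is linear in the samples and has no tuning parameter. Given the values $e_m(x_i)$, it costs $\mathcal O(N^2)$ operations and solves no linear system.

The recursion follows Wasilkowski and Woźniakowski (2007) and Krieg (2019), whose analyses rely on fresh independent nodes at each level. Here every level reuses the same correlated nodes.

**Theorem 1.** *Let $\delta_j=\sup_xc_{M_j}(x)/c_N(x)$, $\eta_0=1$ and $\eta_j=4^jj!\,(\delta_0\cdots\delta_{j-1})^{1/2}$. For every $f\in L^2$,*
$$\big(\mathbb E\|f-\hat f_{\rm ML}\|^2\big)^{1/2}\le\sum_{j=0}^J\eta_j\,\|f-f_{M_j}\|.\tag{7}$$
*Under Assumptions 1 and 2, for each $r\ge0$ there is $C=C(p,\rho,\kappa,r)$ such that, for all $N\ge1$,*
$$\sup_{f\in\mathcal B_r}\mathbb E\|f-\hat f_{\rm ML}\|^2\le C\,\sigma_{N+1}^{1+2r}.\tag{8}$$

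By (5), no choice of nodes and reconstruction improves the order in (8). Under polynomial decay, (8) gains a factor $N$ over (3) at $r=1/2$, and it keeps improving for larger $r$.

The method also gives a counterpart of (3) in the original approximation space. Let
$$\tau_N=\sup_x\frac1{c_N(x)}\sum_{m>N}\sigma_m^2e_m(x)^2.$$

**Proposition 1.** *Under Assumptions 1 and 2, there is $C=C(p,\rho,\kappa)$ such that, for every $f\in L^2$,*
$$\mathbb E\|f-\hat f_{\rm LS}\|^2\le2\min_{M\le N}\Big(\|f-f_M\|^2+C\,\|\Sigma^{-1}f_M\|^2\,(\sigma_{N+1}^2+\tau_N)\Big).\tag{9}$$
*If moreover $\tau_N=\mathcal O(\sigma_{N+1}^2)$, then, uniformly over $f\in\mathcal B_r$ with $0\le r\le1/2$,*
$$\mathbb E\|f-\hat f_{\rm LS}\|^2\le\mathbb E\|f-\Pi_{\boldsymbol x}\hat f_{\rm ML}\|^2=\mathcal O(\sigma_{N+1}^{1+2r}).$$

Here $\Pi_{\boldsymbol x}\hat f_{\rm ML}$ is a mixture of kernel translates whose weights depend on $f$ only through the samples. The condition on $\tau_N$ holds when $c_M\asymp M$ and $\sigma_m\asymp m^{-\alpha}$, because then $\sum_{m>N}\sigma_m^2e_m^2\le\sum_{l\ge0}\sigma_{2^lN}^2c_{2^{l+1}N}=\mathcal O(N^{1-2\alpha})$.

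### 3.2 The minimax rate for arbitrary kernels

We now drop Assumptions 1 and 2. We correct $\hat f_{\rm tELS}$ by interpolating its residual at all but a fraction of about $1/M$ of the nodes. For $M\in[N]$, the *partial interpolant* is
$$\hat f_{\rm PI}=P_MI_Nf+I_n(f-P_MI_Nf),\qquad n=N-\lfloor N/M\rfloor.$$

**Theorem 2.** *For every $f\in L^2$ and $M\in[N]$,*
$$\mathbb E\|f-\hat f_{\rm PI}\|^2\le\frac2M\|f-f_M\|^2+3M\|f-f_N\|^2.\tag{10}$$
*In particular, if $\sigma_m=\mathcal O(m^{-\alpha})$, $\beta=\alpha(1+2r)$ and $M=\lceil N^{\beta/(\beta+2)}\rceil$, then*
$$\sup_{f\in\mathcal B_r}\mathbb E\|f-\hat f_{\rm PI}\|^2=\mathcal O\big(N^{-\beta(\beta+1)/(\beta+2)}\big).\tag{11}$$

Up to constants, (10) divides the first term of (4) by $M$. Since $\beta(\beta+1)/(\beta+2)>\beta-1$, the rate (11) is faster than the rate $N^{1-2\alpha}$ of (3) for every $r\ge1/2$, with no additional hypothesis. The exponent in (11) cannot be improved.

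**Theorem 3.** *Let $\alpha>1$, $r\ge0$ and $\beta=\alpha(1+2r)$. There are a triple $(\mathcal X,\omega,k)$ satisfying the standing assumptions, with $\sigma_m=m^{-\alpha}$, and a constant $c>0$ with the following property. For all large $N$, every estimator $\hat f$ based on the DPP nodes and the samples at these nodes, possibly nonlinear or randomized, satisfies*
$$\sup_{f\in\mathcal B_r}\mathbb E\|f-\hat f\|^2\ge c\,N^{-\beta(\beta+1)/(\beta+2)}.$$

Thus Assumption 1 cannot be removed from (8). Also, when $r=0$ and $\alpha>2$, no method based on the samples can match the rate $N^{1/2-\alpha}$ of $\hat f_{\rm LS}$ for all kernels.

Theorem 2 transfers to continuous volume sampling. That design draws an $N$-element set $T\subset\mathbb N^*$ with probability proportional to $\prod_{m\in T}\sigma_m$, and then draws $\boldsymbol x$ from $\Psi_T^2\,d\omega^{\otimes N}$. Inequality (10) does not involve the eigenvalues. Given $T$, we may therefore apply it after listing the indices of $T$ first, in increasing order. An index that is not among the $M$ smallest elements of $T$ either exceeds $M$ or lies outside $T$. The mean square error on $\mathcal B_0$ is thus at most
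$$2\sigma_{M+1}/M+5M\sup_m\sigma_m\mathbb P(m\notin T).$$
For $\sigma_m\asymp m^{-\alpha}$, the supremum is $\mathcal O(N^{-\alpha})$ (Belhadji et al., 2020, Theorem 4). We obtain the rate $N^{-\alpha(\alpha+1)/(\alpha+2)}$, where [BBC] has $N^{-\alpha^2/(\alpha+1)}$ for this design.

### 3.3 The instance optimality property with a bounded constant

Let $M\le N$. Suppose that $U\subset L^2$ is a finite-dimensional space of continuous functions, with projection kernel $h$, such that
$$h(x,x)=R>0\ \text{ for all }x,\qquad uv\in\mathcal E_N\ \text{ for all }u\in U,\ v\in\mathcal E_M.\tag{12}$$
Define the *windowed interpolant*
$$\hat f_{\rm W}=\frac1R\,P_M\sum_{i\in[N]}f(x_i)\,h(x_i,\cdot)\,\ell_i.$$
Damping Lagrange polynomials by a localized factor is a classical device; see for instance Erdős (1943). At DPP nodes it has the following effect.

**Theorem 4.** *Under (12), every $f\in L^2$ satisfies $\mathbb E\hat f_{\rm W}=f_M$ and*
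$$\mathbb E\|f-\hat f_{\rm W}\|^2\le\Big(1+\frac{\sup_xc_M(x)}R\Big)\|f-f_M\|^2.$$

For example, let $\omega$ be the uniform probability on the sphere $\mathbb S^d$. Let $\mathcal E_M$, $\mathcal E_N$ and $U$ consist of the spherical polynomials of degree at most $s$, $t$ and $t-s$ respectively. Then $c_M=M$ and $R=\dim U$. Taking $t=2s$ gives the constant $2$ with $N\le2^dM$ nodes.

On the circle, $R=N-M+1$, so the constant is $1+1/(\lambda-1)$ with $\lambda=(N+1)/M$. This compares with $1+M$ in (4), and with $1+\lambda^{-1}(1-\lambda^{-1/4})^{-7}$ for the general-purpose design of Dolbeault and Chkifa (2024, eq. (1)).

### 3.4 Proofs

#### 3.4.1 Operator-valued linear statistics

Let $\mathcal H,\mathcal H'$ be real separable Hilbert spaces, with $\mathcal H$ finite-dimensional. For a function $A$ on $\mathcal X$ whose values are vectors or operators, put
$$T_A(\boldsymbol x)=\sum_{i\in[N]}A(x_i)-\int A\,c_N\,d\omega.$$
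Let $\Lambda_\nu(\mathcal H)$ be the closed span, in $L^2(\omega^{\otimes N};\mathcal H)$, of the functions $v\Psi_S$ with $v\in\mathcal H$ and $|S\setminus[N]|\le\nu$. Define $\Lambda_\nu(\mathcal H')$ likewise. Any random vector $F(\boldsymbol x)$ satisfies $\mathbb E\|F\|^2=\|F\Psi\|^2$.

**Lemma 1.** *(i) Let $A(x):\mathcal H\to\mathcal H'$ be measurable in $x$, and suppose that*
$$\sup_x\|A(x)\|\le L,\qquad\int A^*A\,c_N\,d\omega\preceq L^2,\qquad\int AA^*c_N\,d\omega\preceq L^2.\tag{13}$$
*For $\nu\ge1$ and $\Phi\in\Lambda_{\nu-1}(\mathcal H)$, we have $T_A\Phi\in\Lambda_\nu(\mathcal H')$ and $\|T_A\Phi\|\le4\nu L\|\Phi\|$.*

*(ii) If $v:\mathcal X\to\mathcal H'$ satisfies $\int\|v\|^2c_N\,d\omega<\infty$, then $T_v\Psi\in\Lambda_1(\mathcal H')$ and $\|T_v\Psi\|^2\le\int\|v\|^2c_N\,d\omega$.*

The proof uses the particle–hole transformation and number-operator estimates of fermionic many-body theory; see, e.g., Benedikter et al. (2014). Bandeira et al. (2026) use related Fock space estimates with matrix coefficients for Gaussian matrices.

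*Proof.* Identify $\Psi_S$ with the wedge product of the $e_m$, $m\in S$, in the exterior algebra of $L^2$. Let $a_m^*$ be exterior multiplication by $e_m$, and let $a_m$ be its adjoint. Recall that $a_ma_n^*+a_n^*a_m=\delta_{mn}$.

Set $A_{mn}=\int A\,e_me_n\,d\omega=A_{nm}$. Multiplication by $\sum_iA(x_i)$ is bounded and preserves antisymmetry. It acts on a wedge product by replacing one factor $e_n$ at a time with $Ae_n=\sum_mA_{mn}e_m$. Hence it equals $\sum_{m,n}A_{mn}a_m^*a_n$. Since it changes at most one index of $S$, it maps $\Lambda_{\nu-1}(\mathcal H)$ into $\Lambda_\nu(\mathcal H')$.

Put $b_m=a_m$ for $m>N$ and $b_m=a_m^*$ for $m\le N$. As $\sum_{m\le N}A_{mm}=\int Ac_N\,d\omega$, the anticommutation relation gives
$$T_A=\sum_{m,n>N}A_{mn}b_m^*b_n-\sum_{m,n\le N}A_{mn}b_m^*b_n+\sum_{n\le N<m}A_{mn}b_m^*b_n^*+\sum_{n\le N<m}A_{mn}b_nb_m.\tag{14}$$
The operators $\sum_{m>N}b_m^*b_m$ and $\sum_{m\le N}b_m^*b_m$ multiply $\Psi_S$ by $|S\setminus[N]|$ and $|[N]\setminus S|$ respectively, and these two numbers are equal. So every $\Theta$ in $\Lambda_\nu(\mathcal H)$ or $\Lambda_\nu(\mathcal H')$ satisfies
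$$\sum_{m\in I}\|b_m\Theta\|^2\le\nu\|\Theta\|^2,\qquad\sum_{n\le N<m}\|b_nb_m\Theta\|^2\le\nu^2\|\Theta\|^2,\tag{15}$$
where $I$ is either $[N]$ or its complement.

By density, it suffices to test (14) between unit vectors $\Phi\in\Lambda_{\nu-1}(\mathcal H)$ and $\Phi'\in\Lambda_\nu(\mathcal H')$ that involve finitely many $\Psi_S$. By Cauchy–Schwarz, orthonormality of $(e_m)$ and (15), each of the first two sums contributes at most
$$\Big|\int\Big\langle\sum_{m\in I}e_m(y)b_m\Phi',\,A(y)\sum_{n\in I}e_n(y)b_n\Phi\Big\rangle d\omega(y)\Big|\le L\Big(\sum_{m\in I}\|b_m\Phi'\|^2\sum_{n\in I}\|b_n\Phi\|^2\Big)^{1/2}\le\nu L.$$
For the third sum, Bessel's inequality in the index $m$ gives
$$\sum_{n\le N<m}\|A_{mn}\Phi\|^2\le\int\|A(y)\Phi\|^2c_N(y)\,d\omega(y)\le L^2.\tag{16}$$
Hence $|\sum_{n\le N<m}\langle b_nb_m\Phi',A_{mn}\Phi\rangle|\le\nu L$ by (15). The fourth sum contributes $\sum_{n\le N<m}\langle A_{mn}^*\Phi',b_nb_m\Phi\rangle$, which is bounded in the same way using the last condition in (13). This proves (i).

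For (ii), first let $v$ be bounded, and view $v(x)$ as an operator from $\mathbb R$ to $\mathcal H'$. Every $b_m$ annihilates $\Psi$, so only the third sum in (14) remains. The vectors $b_m^*b_n^*\Psi$, $n\le N<m$, are orthonormal, and the first inequality in (16) gives the claim. The general case follows by truncating $v$, since $\|T_w\Psi\|^2\le\mathbb E\|\sum_iw(x_i)\|^2\le N\int\|w\|^2c_N\,d\omega$ for every $w$. ∎

#### 3.4.2 Proof of Theorem 1

Write $D_j=P_{M_j}-\hat P_{M_j}$. Since $g_{j+1}\in\mathcal E_{M_j}$, the recursion (6) gives
$$f-g_j=(f-f_{M_j})+D_j(f-g_{j+1}).$$
We also have $f-g_J=f-f_{M_J}$. Iterating, and reading the empty product as the identity,
$$f-\hat f_{\rm ML}=\sum_{j=0}^JD_0\cdots D_{j-1}(f-f_{M_j}).\tag{17}$$

Let $A_l=\phi_{M_l}\otimes\phi_{M_l}/c_N$, whose values are self-adjoint operators on $\mathcal E_N$. Since $\phi_{M_l}$ vanishes wherever $c_N$ does, $\int A_lc_N\,d\omega=P_{M_l}$. Therefore
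$$B_l:=D_lP_{M_l}=-T_{A_l}.$$
Moreover,
$$\|A_l(x)\|\le\delta_l\le\delta_l^{1/2},\qquad\int A_l^2c_N\,d\omega=\int\frac{c_{M_l}}{c_N}\,\phi_{M_l}\otimes\phi_{M_l}\,d\omega\preceq\delta_l.$$
So $A_l$ satisfies (13) with $L=\delta_l^{1/2}$.

Fix $j\ge1$ and a deterministic $u\in L^2$. The range of $D_{l+1}$ lies in $\mathcal E_{M_l}$, so
$$D_0\cdots D_{j-1}u=B_0\cdots B_{j-2}D_{j-1}u.\tag{18}$$
Here $D_{j-1}u=-T_v$ with $v=u\,\phi_{M_{j-1}}/c_N$, and $\int\|v\|^2c_N\,d\omega\le\delta_{j-1}\|u\|^2$. By Lemma 1(ii), $(D_{j-1}u)\Psi$ lies in $\Lambda_1(\mathcal E_N)$ and has norm at most $\delta_{j-1}^{1/2}\|u\|$. Now apply Lemma 1(i) to $B_{j-2},\dots,B_0$ in turn, with $\nu=2,\dots,j$. This yields
$$\big(\mathbb E\|D_0\cdots D_{j-1}u\|^2\big)^{1/2}\le\eta_j\|u\|.$$
Minkowski's inequality in (17) proves (7).

Under Assumption 1, the inequality $2^jM_j\le N$ gives $\delta_j\le\rho^{\lfloor j/p\rfloor}$. Hence $\eta_{j+1}\le4(j+1)\rho^{\lfloor j/p\rfloor/2}\eta_j$. The factor on the right does not depend on $N$ and tends to zero as $j\to\infty$. By the ratio test,
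$$\sum_{j=0}^J\eta_jt^j\le C(p,\rho,t)<\infty\qquad\text{for every }t>0.\tag{19}$$
Under Assumption 2, the inequality $2^j(M_j+1)\ge N+1$ gives
$$\sigma_{M_j+1}\le\kappa^j\sigma_{N+1}.\tag{20}$$
Insert (1) and (20) in (7), and use (19) with $t=\kappa^{1/2+r}$. This proves (8). ∎

#### 3.4.3 Proof of Proposition 1

We may assume $\tau_N<\infty$. Write (6) as $\hat f_{\rm ML}=\sum_if(x_i)\psi_i$, where the $\psi_i\in\mathcal E_N$ depend only on $\boldsymbol x$. Fix $M\le N$, and set
$$g=\Sigma^{-1}f_M\in\mathcal E_N,\qquad\Delta=f_M-\sum_i\langle g,\psi_i\rangle\,k(x_i,\cdot).$$
Since $\langle k(x_i,\cdot),e_m\rangle=\sigma_me_m(x_i)$, applying (17) to $e_m$ gives
$$\langle\Delta,e_m\rangle=\sigma_m\Big\langle g,\,e_m-\sum_ie_m(x_i)\psi_i\Big\rangle=\sum_{j=0}^J\mathbf 1_{m>M_j}\,\sigma_m\langle g,D_0\cdots D_{j-1}e_m\rangle.$$
The term $j=0$ vanishes because $g\in\mathcal E_N$. For $j\ge1$, put $v_j=B_{j-2}\cdots B_0g$, with $v_1=g$. By (18) and the self-adjointness of the $B_l$, the last inner product equals $\langle v_j,D_{j-1}e_m\rangle$. Comparing coefficients, we obtain
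$$\Delta=-\sum_{j=1}^JT_{G_j}v_j,\qquad G_j=\frac{\zeta_j\otimes\phi_{M_{j-1}}}{c_N},\qquad\zeta_j(x)=\sum_{m>M_j}\sigma_me_m(x)e_m.$$

Let $L_j^2=\sigma_{M_j+1}^2+\tau_N$. Splitting the sum defining $\zeta_j$ at $N$ shows that $\|\zeta_j\|^2\le L_j^2c_N$ wherever $c_N>0$. Together with $c_{M_{j-1}}\le c_N$, this gives $\|G_j(x)\|\le L_j$ and
$$\int G_j^*G_jc_N\,d\omega\preceq L_j^2P_{M_{j-1}},\qquad\int G_jG_j^*c_N\,d\omega\preceq\int\zeta_j\otimes\zeta_j\,d\omega\preceq\sigma_{M_j+1}^2.$$
Thus $G_j$ satisfies (13) with $L=L_j$. By Lemma 1(i), $v_j\Psi$ lies in $\Lambda_{j-1}(\mathcal E_N)$ and has norm at most $\eta_{j-1}\|g\|$. One more application of the lemma, followed by (19) and (20), gives
$$(\mathbb E\|\Delta\|^2)^{1/2}\le\|g\|\sum_{j=1}^J4jL_j\eta_{j-1}\le C(p,\rho,\kappa)\,\|g\|\,(\sigma_{N+1}^2+\tau_N)^{1/2}.$$
Since $\|f-\hat f_{\rm LS}\|\le\|f-f_M\|+\|\Delta\|$, inequality (9) follows.

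For $f\in\mathcal B_r$ with $r\le1/2$, take $M=N$ in (9) and use (1) and $\|\Sigma^{-1}f_N\|^2\le\sigma_{N+1}^{2r-1}$. The last claim then follows from (8) and the identity
$$\|f-\Pi_{\boldsymbol x}\hat f_{\rm ML}\|^2=\|f-\hat f_{\rm LS}\|^2+\|\Pi_{\boldsymbol x}(f-\hat f_{\rm ML})\|^2.\qquad∎$$

#### 3.4.4 Two facts on interpolation at DPP nodes

The first lemma restates results of Ermakov and Zolotukhin (1960) and Gautier et al. (2019). The second is a fixed-size analogue of determinant computations in Dereziński et al. (2020) and Belhadji et al. (2020). We prove both as inequalities, which need no general-position hypothesis.

**Lemma 2.** *For $u_1,\dots,u_N\in L^2$, the random variable $Z=\sum_{n\le N}\langle I_Nu_n,e_n\rangle$ has mean $\mu=\sum_n\langle u_n,e_n\rangle$ and variance at most $\sum_n\|u_n-P_Nu_n\|^2$.*

*Proof.* By Cramer's rule and multilinearity of the determinant, on $\{\Psi\ne0\}$ we have $(Z-\mu)\Psi=\Theta$, where
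$$\Theta=\sum_{n\le N<m}\pm\langle u_n,e_m\rangle\,\Psi_{([N]\setminus\{n\})\cup\{m\}}.$$
By orthonormality of the $\Psi_S$, we get $\mathbb E(Z-\mu)=\langle\Theta,\Psi\rangle=0$ and $\mathbb E(Z-\mu)^2\le\|\Theta\|^2=\sum_n\|u_n-P_Nu_n\|^2$. ∎

**Lemma 3.** *Let $0\le n\le N$, $u\perp\mathcal E_N$ and $v\in\mathcal E_N$. Then*
$$\mathbb E\|I_nu\|^2\le\frac n{N-n+1}\|u\|^2,\qquad\mathbb E\|v-I_nv\|^2\le\frac{N-n}N\|v\|^2.$$

*Proof.* Assume $n\ge1$ and $\|u\|=\|v\|=1$. Let $\boldsymbol u,\boldsymbol v$ be the vectors of values at $x_1,\dots,x_n$. Where $K_n$ is invertible, we have $\|I_nu\|^2=\boldsymbol u^{\mathsf T}K_n^{-1}\boldsymbol u$ and $\|v-I_nv\|^2=1-\boldsymbol v^{\mathsf T}K_n^{-1}\boldsymbol v$. Therefore
$$\|I_nu\|^2\det K_n=\det(K_n+\boldsymbol u\boldsymbol u^{\mathsf T})-\det K_n,\qquad\|v-I_nv\|^2\det K_n=\det(K_n-\boldsymbol v\boldsymbol v^{\mathsf T}).$$
Both right-hand sides are nonnegative on all of $\mathcal X^n$. The matrices $K_n+\boldsymbol u\boldsymbol u^{\mathsf T}$, $K_n$ and $K_n-\boldsymbol v\boldsymbol v^{\mathsf T}$ are Gram matrices of projection kernels of ranks $N+1$, $N$ and $N-1$. By Cauchy–Binet, such a determinant integrates to $n!\binom dn$ when the rank is $d$. In view of (2), the two expectations are at most $\binom{N+1}n/\binom Nn-1$ and $\binom{N-1}n/\binom Nn$. These are the stated bounds. ∎

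#### 3.4.5 Proof of Theorem 2

Let $q=N-n=\lfloor N/M\rfloor$, $u=f-f_N$ and $\xi=P_MI_Nu$. Then $P_MI_Nf=f_M+\xi$. Applying Lemma 2 to each coordinate of $\xi$ gives $\mathbb E\|\xi\|^2\le M\|u\|^2$.

The operator $I_n$ takes its values in $V=\operatorname{Span}\{\phi_N(x_i):i\le n\}$. On $\mathcal E_N$, it is the orthogonal projector onto $V$. Consequently,
$$f-\hat f_{\rm PI}=u-I_nu+(\mathrm{Id}-I_n)(f_N-f_M-\xi)$$
is a sum of three orthogonal terms, lying in $\mathcal E_N^\perp$, $V$ and $\mathcal E_N\cap V^\perp$. The inequality $\|(\mathrm{Id}-I_n)\xi\|\le\|\xi\|$ holds for each design, so the dependence between $\xi$ and $I_n$ plays no role. By Lemma 3,
$$\mathbb E\|f-\hat f_{\rm PI}\|^2\le\frac{N+1}{q+1}\|u\|^2+\frac{2q}N\|f_N-f_M\|^2+2M\|u\|^2.$$
Since $M(q+1)\ge N+1$ and $q/N\le1/M$, this proves (10). On $\mathcal B_r$, the right-hand side of (10) is $\mathcal O(M^{-\beta-1}+MN^{-\beta})$ by (1). The stated choice of $M$ gives (11). ∎

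#### 3.4.6 Proof of Theorem 3

*The kernel.* Let $\gamma=(\beta+2)/\beta>1$. Let $\mathcal X$ be the disjoint union of finite sets $X_j$, $j\ge1$, with $|X_j|=2^j+1$, and give it the discrete metric. For each $j$, take an orthonormal basis of $\ell^2(X_j)$ made of the normalized constant vector and $2^j$ vectors with zero sum.

Enumerate all these vectors as $(u_m)_{m\ge1}$. The constant vector of $X_j$ receives the index $N_j=2\lceil2^{j\gamma}\rceil$, and these indices are distinct. The zero-sum vectors fill the remaining indices in order of increasing $j$. All odd indices are available to them, so the zero-sum vectors of $X_j$ have indices below $2^{j+2}$.

Set $\sigma_m=m^{-\alpha}$ and
$$\omega(\{x\})=\sum_m\sigma_mu_m(x)^2,\qquad e_m(x)=\frac{u_m(x)}{\sqrt{\omega(\{x\})}},\qquad k(x,y)=\sum_m\sigma_me_m(x)e_m(y).$$
Then $\omega$ is finite with full support, $(e_m)$ is an orthonormal basis of $L^2$, and $k(x,x)=1$. So the standing assumptions hold.

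*The design.* Given $N$, let $j$ be the least index with $N_j>N$, and put $n=2^j$. Then $n\asymp N^{1/\gamma}$, so $4n\le N$ for large $N$. Exactly $n$ of the functions $e_1,\dots,e_N$ are then supported in $X_j$, and the others vanish on $X_j$. If $\Psi(\boldsymbol x)\neq0$, exactly $n$ nodes must lie in $X_j$, and they must be distinct. Hence the design misses exactly one point $y\in X_j$.

*The targets.* Independently of the design and of any randomness in the estimator, draw $z$ uniformly from $\{z\in\{\pm1\}^{X_j}:\sum_xz_x=\pm1\}$. Let $f_z(x)=\theta z_x/\sqrt{\omega(\{x\})}$ on $X_j$, and $f_z=0$ elsewhere. The squared coefficients of $f_z$ on the zero-sum vectors add up to at most $\theta^2(n+1)$. Its squared coefficient on the constant vector is $\theta^2/(n+1)$. Using $N_j\le4n^\gamma$,
$$\sum_mm^\beta\langle f_z,e_m\rangle^2\le\theta^2\Big((4n)^\beta(n+1)+\frac{N_j^\beta}{n+1}\Big)\le3\cdot4^\beta\,\theta^2n^{\beta+1}.$$
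We choose $\theta^2=(3\cdot4^\beta n^{\beta+1})^{-1}$, so that every $f_z$ belongs to $\mathcal B_r$.

*The error.* The samples reveal exactly the signs $z_x$ with $x\ne y$. These signs sum to zero when $z_y$ is the majority sign, which has probability $(n/2+1)/(n+1)>1/2$. On this event, $z_y$ is uniform on $\{\pm1\}$ conditionally on the design and the samples. The conditional mean of $\omega(\{y\})(f_z(y)-\hat f(y))^2$ is then at least $\theta^2$. So the mean square error, averaged over $z$, is at least $\theta^2/2\asymp N^{-(\beta+1)/\gamma}$. This is the announced order. ∎

#### 3.4.7 Proof of Theorem 4

Let $v\in\mathcal E_M$ and $y\in\mathcal X$. By (12), the function $v\,h(\cdot,y)$ belongs to $\mathcal E_N$, so it equals its interpolant. Evaluating at $y$ gives
$$\sum_iv(x_i)h(x_i,y)\ell_i(y)=R\,v(y).$$
Hence the windowed interpolant reproduces $\mathcal E_M$. By linearity, $\hat f_{\rm W}=f_M+\hat u_{\rm W}$ with $u=f-f_M$.

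Fix $m\le M$, and put $u_n(x)=R^{-1}u(x)\langle h(x,\cdot)e_m,e_n\rangle$ for $n\le N$. These functions are in $L^2$ because $|h|\le R$. Expanding each $\ell_i$ in $e_1,\dots,e_N$ shows that
$$\langle\hat u_{\rm W},e_m\rangle=\frac1R\sum_iu(x_i)\langle h(x_i,\cdot)e_m,\ell_i\rangle=\sum_{n\le N}\langle I_Nu_n,e_n\rangle.$$
Since $h(x,\cdot)e_m\in\mathcal E_N$, we have
$$\sum_nu_n(x)e_n(x)=u(x)e_m(x),\qquad\sum_nu_n(x)^2=\frac{u(x)^2}{R^2}\int h(x,y)^2e_m(y)^2\,d\omega(y).$$
By Lemma 2 and the first identity, $\mathbb E\langle\hat u_{\rm W},e_m\rangle=\langle u,e_m\rangle=0$, which proves unbiasedness. Now sum the variance bound of Lemma 2 over $m\le M$. Using the second identity and $\int h(x,y)^2d\omega(y)=R$,
$$\mathbb E\|\hat u_{\rm W}\|^2\le\frac1{R^2}\iint u(x)^2h(x,y)^2c_M(y)\,d\omega(y)\,d\omega(x)\le\frac{\sup_yc_M(y)}R\,\|u\|^2.$$
The result follows from $\|f-\hat f_{\rm W}\|^2=\|u\|^2+\|\hat u_{\rm W}\|^2$. ∎

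## 4 Discussion and open questions

First, all our reconstructions use the eigenfunctions of $\Sigma$, as does the definition of the projection DPP. Kernel interpolation uses only $k$. The experiments of [BBC] suggest that it converges at the rate $\sigma_{N+1}^2$ for smooth periodic targets, and our results do not cover it.

Second, Theorem 4 relies on the product structure (12), whereas Theorem 1 needs only pointwise comparisons of Christoffel functions. We do not know whether an inequality $c_M\le\delta c_N$ with $\delta<1$ already implies instance optimality with a constant depending only on $\delta$.

Third, our bounds hold in expectation for each fixed target. They do not address the question, raised in [BBC], of the expected supremum of the error over the unit ball.

## 5 Conclusion

For doubling spectra, one sample of the projection DPP suffices to reconstruct a signal at the optimal randomized rate, for every level of smoothness, as long as the intensity of the nodes grows everywhere with the budget. Without this condition, and under polynomial decay, the exact loss over all kernels is the factor $N^{\beta/(\beta+2)}$. On the circle and on spheres, the same design gives unbiased, instance optimal approximations from a number of nodes proportional to the dimension.

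## References

- A. S. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti and R. Wang (2026). Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982.
- R. Bardenet and A. Hardy (2020). Monte Carlo with determinantal point processes. *Ann. Appl. Probab.* 30.
- A. Belhadji (2021). An analysis of Ermakov–Zolotukhin quadrature using kernels. *NeurIPS*.
- A. Belhadji, R. Bardenet and P. Chainais (2019). Kernel quadrature with DPPs. *NeurIPS*.
- A. Belhadji, R. Bardenet and P. Chainais (2020). Kernel interpolation with continuous volume sampling. *ICML*.
- [BBC] A. Belhadji, R. Bardenet and P. Chainais (2023). Signal reconstruction using determinantal sampling. arXiv:2310.09437, revised version.
- N. Benedikter, M. Porta and B. Schlein (2014). Mean-field evolution of fermionic systems. *Comm. Math. Phys.* 331.
- A. Cohen and G. Migliorati (2017). Optimal weighted least-squares methods. *SMAI J. Comput. Math.* 3.
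- M. Dereziński, F. Liang and M. W. Mahoney (2020). Exact expressions for double descent and implicit regularization via surrogate random design. *NeurIPS*.
- M. Dolbeault and M. A. Chkifa (2024). Randomized least-squares with minimal oversampling and interpolation in general spaces. arXiv:2306.07435.
- M. Dolbeault and A. Cohen (2022). Optimal pointwise sampling for $L^2$ approximation. *J. Complexity* 68.
- P. Erdős (1943). On some convergence properties of the interpolation polynomials. *Ann. of Math.* 44.
- S. M. Ermakov and V. G. Zolotukhin (1960). Polynomial approximations and the Monte-Carlo method. *Theory Probab. Appl.* 5.
- G. Gautier, R. Bardenet and M. Valko (2019). On two ways to use determinantal point processes for Monte Carlo integration. *NeurIPS*.
- L. Hörmander (1968). The spectral function of an elliptic operator. *Acta Math.* 121.
- J. B. Hough, M. Krishnapur, Y. Peres and B. Virág (2006). Determinantal processes and independence. *Probab. Surveys* 3.
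- D. Krieg (2019). Optimal Monte Carlo methods for $L^2$-approximation. *Constr. Approx.* 49; arXiv:1705.04567.
- D. Krieg and M. Ullrich (2026). Approximation of functions: optimal sampling and complexity. arXiv:2602.02066.
- O. Macchi (1975). The coincidence approach to stochastic point processes. *Adv. Appl. Probab.* 7.
- G. Mastroianni and V. Totik (2000). Weighted polynomial inequalities with doubling and $A_\infty$ weights. *Constr. Approx.* 16.
- A. Nouy and B. Michel (2023). Weighted least-squares approximation with determinantal point processes and generalized volume sampling. arXiv:2312.14057.
- E. Novak (1992). Optimal linear randomized methods for linear operators in Hilbert spaces. *J. Complexity* 8.
- C. E. Shannon (1949). Communication in the presence of noise. *Proc. IRE* 37.
- G. W. Wasilkowski and H. Woźniakowski (2007). The power of standard information for multivariate approximation in the randomized setting. *Math. Comp.* 76.
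- K. Yao (1967). Applications of reproducing kernel Hilbert spaces: bandlimited signal models. *Information and Control* 11.
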